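# When an Accurate Fact-Checker Should Hedge: Order-Optimal Fixed Menus for Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with an automated fact-checker need not show users its raw verdict. We study how much it can gain from this freedom in the social learning model of Liu and Cao, with symmetric news and uniformly distributed reliability. Both error rates of the tool are of order $\varepsilon$. Next to costly manual checking, the platform may offer any finite menu of garbled versions of the tool at nonnegative fees, the same for every article and history. For small $\varepsilon$, we determine the least probability of a wrong cascade up to constant factors. With the manual cost fixed, the raw verdict gives $\Theta(\varepsilon)$. The best free method with a fixed number $N\ge3$ of labels gives $\Theta(\varepsilon^{(3k+1)/(2k+1)})$, where $k=\lfloor N/2\rfloor$. The best free menu gives $\Theta(\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)})$, and the best menu with fees gives $\Theta(\varepsilon^{3/2})$. We also determine how these rates depend on the manual cost.

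## I. Introduction

"Probably true", "probably false", "cannot tell": an AI assistant that checks a claim can answer with more than two labels. A platform can attach such reservations to any verdict, even by discarding information at random. This never helps a single user. It can help a community, because a user who suspects that her predecessors received weak answers has a reason to check for herself. How much can a platform gain in this way?

The question belongs to sequential social learning [2]–[4], with information acquired at a cost [5], [6]. Liu and Cao [1] add a free, imperfect tool to error-free manual checking, and prove that it can make a correct cascade less likely. In their simulations, the tool helps on average only when it is accurate enough. They close by asking, among other things, which operating point a tool should use and which channels, with different costs and accuracies, a platform should offer.

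It is known that less private information can be socially better; see Sato and Shimizu [7]. Acemoglu, Kong and Ozdaglar [8] show that AI advice can crowd out human learning, which motivates limiting its precision. The closest design problems are those of Arieli, Gradwohl and Smorodinsky [9], where a self-interested designer chooses the private signals, and of Wu, Poojary and Berry [10], who spend a budget on a binary signal to maximize the probability of a correct cascade. Both design for a given prior. A platform that builds one tool into its interface must serve all priors at once.

In this paper, we consider every fixed menu that can be built from a given tool by garbling [11] and by charging fees. Our constructions use the known fact that a public belief can jump into the interior of a cascade set; see [12] for a condition that prevents such jumps. The difficulty is to make the jump long for most reliabilities simultaneously, and to bound how long it can be.

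Our contributions concern the symmetric setting of [1] and a tool whose two error rates are small and of the same order $\varepsilon$. For a fixed manual cost, we prove that no such menu brings the average probability of a wrong cascade below order $\varepsilon^{3/2}$, and we construct one that attains this order. We show that forbidding fees costs a factor of order $\sqrt{\log(1/\varepsilon)}$, and we find the optimal order for each number of labels. This answers the question on channels in [1], up to constants, for channels derived from one tool. It also shows that moving to another binary operating point by garbling gains at most a constant factor when the manual cost is fixed.

## II. The Model

### A. Articles, Agents and Menus

We use the model of [1] under its symmetry assumption. An article of known *reliability* $r$ is truthful ($v=T$) with probability $r$ and fake ($v=F$) otherwise. It carries a message about a binary state. A truthful message is correct with probability $p\in(1/2,1)$, and a fake message is uniformly random.

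Agents $t=1,2,\ldots$ hold independent private priors $b_t\sim H$ that the message is correct. The distribution function $H$ is continuous, strictly increasing on $[0,1]$, and symmetric about $1/2$. Each agent sees the article and all earlier actions, uses at most one fact-checking method, and then likes or dislikes. She earns $1$ for liking a truthful article or disliking a fake one, less the cost of her check. Results of checks are private and are independent given $v$.

*Manual checking* reveals $v$ at cost $K\in(0,1/2)$. The *tool* falsifies a truthful article with probability $e_1$ and verifies a fake one with probability $e_2$.

**Assumption 1.** For a fixed $\gamma\ge1$, we have $e_2=\varepsilon\le e_1\le\gamma\varepsilon$. Moreover, $0<\varepsilon\le\varepsilon_0$ for a sufficiently small $\varepsilon_0=\varepsilon_0(p,\gamma)$.

The simulations in [1] use the ratio $e_1/e_2=3$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$ and $\gamma$. Logarithms are natural.

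**Definition 1 (menu).** A *derived method* maps the tool's verdict randomly to one of finitely many *labels*, and shows the label for a fee $c\ge0$. A *menu* $\mathbb M$ consists of manual checking and finitely many derived methods. It is *free* if all their fees are zero. An *$N$-label menu* is a free menu with a single derived method, which has at most $N$ labels.

The menu is common knowledge and depends neither on $r$ nor on the history.

Write $P_v(j)$ for the probability of label $j$ given $v$, and put $\lambda:=e_1/(1-e_1)\asymp\varepsilon$. Every label of a derived method has likelihood ratio $P_F(j)/P_T(j)\in[\varepsilon,1/\varepsilon]$. Conversely, any pair $(P_T,P_F)$ with ratios in $[\lambda,1/\lambda]$ can be derived. After a verified or a falsified verdict, respectively, output $j$ with probability
$$\frac{(1-e_2)P_T(j)-e_1P_F(j)}{1-e_1-e_2},\qquad \frac{(1-e_1)P_F(j)-e_2P_T(j)}{1-e_1-e_2}.\tag{1}$$

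### B. The Individual Decision Problem

*Posterior Odds.* Given the action history $\mathcal H_t$, the *public odds* of a fake are
$$x_t:=\frac{1-r}{r}\cdot\frac{\mathbb P_F[\mathcal H_t]}{\mathbb P_T[\mathcal H_t]}.$$
By Bayes' rule, an agent with prior $b$ who faces public odds $x$ has odds $u=x/w$, where $w:=2(pb+(1-p)(1-b))$. Put $B:=1/(2(1-p))$. We only use that $w$ is atomless and that its support is an interval in $[1/B,B]$ containing $1$.

*Plans.* A *plan* specifies a method, or none, and an action for each label. It has a cost $c$, a probability $a$ of disliking a truthful article, and a probability $m$ of liking a fake one. An agent's least expected loss, multiplied by $1+u$, is
$$\ell(u):=\min_{\text{plans}}\{a+c+u(m+c)\}.\tag{2}$$
Ties follow any fixed order that puts not checking first. The chosen plan $(a(u),m(u),c(u))$ is then constant on each of finitely many intervals.

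The function $\ell$ is concave and nondecreasing, with $\ell(0)=0$. Its slope $m(u)+c(u)$ is therefore nonincreasing. Comparison with not checking gives
$$a(u)+m(u)\le1,\qquad a(u)\le u(1-m(u)),\qquad c(u)\le\ell(u)\le u.\tag{3}$$
Every plan that does not use manual checking satisfies
$$a\ge\varepsilon(1-m),\qquad m\ge\varepsilon(1-a).\tag{4}$$
In particular, an agent with $u<\min\{\varepsilon,K\}$ likes without checking.

### C. Learning Dynamics

*Updating.* Let $A(x)$, $M(x)$ and $Q(x)$ be the expectations over $w$ of $a(x/w)$, $m(x/w)$ and $c(x/w)$. These functions are continuous, and $S:=M+Q$ is nonincreasing. A dislike weakly raises the public odds, while a like moves them to
$$f(x):=\frac{xM(x)}{1-A(x)}\le x.\tag{5}$$

*Information Cascades.* As in [1], a *like cascade* arises if $x_t$ converges to a point at which all agents like without checking. A *dislike cascade* is defined in the same way. A cascade is *wrong* if its action does not match $v$.

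**Lemma 1.** For every menu and every $r$, a cascade arises almost surely, and:

(a) It is a like cascade if and only if $\lim x_t<1$. Its probability of being wrong is at most the error probability of any guess of $v$ based on the actions.

(b) If a free method has a label with ratio at most $\lambda$ and one with ratio at least $1/\lambda$, this probability is at most $B\lambda$.

The proof, a standard martingale argument [4], is in Appendix A.

*The Mirror Model.* Exchange $T$ with $F$ and liking with disliking. This replaces $(r,x,w,u)$ by $(1-r,1/x,1/w,1/u)$ and exchanges $a$ with $m$. It preserves (4), the stated properties of $w$, the event of a wrong cascade, and
$$\Lambda:=\ell(1).$$
The arguments below thus apply to the mirror model as well.

## III. Problem of Menu Design

### A. Welfare Definition

Following [1], welfare $\overline W(\mathbb M)$ is the probability of a correct cascade when $r$ is uniform on $(0,1)$. Costs and fees do not enter it. By symmetry, the two messages give the same dynamics, so
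$$\operatorname{err}(\mathbb M):=1-\overline W(\mathbb M)=\int_0^1\Big(r\,\mathbb P_T[\text{dislike cascade}]+(1-r)\,\mathbb P_F[\text{like cascade}]\Big)dr.$$

### B. Problem Setup

We study the following problem:

> *How small can a fixed menu make the probability of a wrong cascade, and how rich must that menu be?*

Let $E_N$, $E_{\rm free}$ and $E_{\rm fee}$ be the infima of $\operatorname{err}$ over $N$-label menus, free menus and all menus, respectively.

## IV. Constructions and Lower Bounds

**Theorem 1.** Suppose that Assumption 1 holds. Uniformly in $H$, $K$ and $N$:

(a) $E_2\asymp\min\{K^2,\ \varepsilon\}$.

(b) If $3\le N\le\log(1/\varepsilon)$ and $k=\lfloor N/2\rfloor$, then
$$E_N\asymp\min\{K^2,\ K\varepsilon,\ \varepsilon(k\varepsilon)^{k/(2k+1)}\}.$$

(c) If $N\ge\log(1/\varepsilon)$, then
$$E_N\asymp E_{\rm free}\asymp\min\{K^2,\ K\varepsilon,\ \varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}\}.$$

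(d) $E_{\rm fee}\asymp\min\{K^2,\ K\varepsilon,\ \varepsilon^{3/2}\}$.

For fixed $K$ and $\varepsilon\to0$, the optimal orders are:

| 2 labels | 3 labels | 4 or 5 | 6 or 7 | Any free menu | With fees |
|---|---|---|---|---|---|
| $\varepsilon$ | $\varepsilon^{4/3}$ | $\varepsilon^{7/5}$ | $\varepsilon^{10/7}$ | $\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{3/2}$ |

Section IV-A gives the upper bounds and Section IV-B the lower bounds.

### A. Menus That Hedge

Call a binary verdict with both error rates $e_1$ *firm*. The *$s$-abstaining method* gives an uninformative label with probability $s$, and a firm verdict otherwise.

The *graded method* has parameters $k\ge2$ and $R\ge2$. Put $\eta:=2B^2\lambda$. The method has hedged labels $j=\pm1,\ldots,\pm(k-1)$, with
$$P_F(j)=P_T(-j)=\eta R^{1+\max\{j,0\}}.\tag{6}$$
Label $j$ thus has likelihood ratio $R^j$. With the remaining probability, the method gives a firm verdict. It has $2k$ labels in total.

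**Proposition 1.** Suppose that Assumption 1 holds.

(a) Manual checking alone gives $\operatorname{err}\lesssim K^2$. Adding the raw tool gives $\operatorname{err}\lesssim\varepsilon$. Adding the $\frac12$-abstaining method instead gives $\operatorname{err}\lesssim K\varepsilon$.

(b) If $K\ge\varepsilon^{1/3}$, the $\varepsilon^{2/3}$-abstaining method gives $\operatorname{err}\lesssim\varepsilon^{4/3}$.

(c) Let $2\le k\le\frac12\log(1/\varepsilon)$ and $R=(k\varepsilon)^{-1/(2k+1)}$. If $K\ge R^{-k}$, the graded method gives $\operatorname{err}\lesssim\varepsilon R^{-k}$.

(d) If $K\ge\sqrt\varepsilon$, a menu of $O(\log(1/\varepsilon))$ binary methods, with fees $\lesssim\varepsilon\log(1/\varepsilon)$, gives $\operatorname{err}\lesssim\varepsilon^{3/2}$.

*Proof idea.* Checking stops at odds of order $\varepsilon$. For all but a fraction of order $R^{-k}$ of the articles, the hedged labels keep the first action from reaching this level. The second agent then still checks, and a second like carries the odds far into the cascade set. For (d), part of the added noise is replaced by a fee of the same size. This leaves every agent's choice unchanged and makes her action more accurate. The complete proof is in Appendix B. ∎

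None of these menus depends on $H$.

### B. No Menu Does Better

Put $X:=1/(4B)$. Let $G(x):=\lim_t f^t(x)$ be the limiting odds when every agent likes. This one history suffices for all our lower bounds.

**Lemma 2.** Every menu satisfies $\operatorname{err}(\mathbb M)\ge\frac13\int_0^XG(x)\,dx$. Moreover, for $x\le X$,
$$A(x)\le Bx\le\tfrac14,\qquad Q(x)\le Bx,\qquad xM(x)\le f(x)\le2xM(x).\tag{7}$$

*Proof.* By (3), $A(x)\le Bx(1-M(x))$ and $Q(x)\le Bx$, which gives (7). Also,
$$x-f(x)\ge x(1-M-A)\ge\tfrac34x(1-M)\ge\tfrac{3}{4B}A(x).$$
Summing along the orbit $y_t=f^t(x)$ gives $\sum_tA(y_t)\le1/3$.

At $r=1/(1+x)$, the probability that the article is fake and every agent likes is
$$(1-r)\prod_tM(y_t)=r\,G(x)\prod_t(1-A(y_t))\ge\tfrac23\,r\,G(x).$$
By Lemma 1(a), the cascade is then wrong. Integrate, using $r\,|dr|=(1+x)^{-3}dx$ and $\frac23(\frac45)^3>\frac13$. ∎

**Proposition 2.** Suppose that Assumption 1 holds and $\varepsilon\le K$. For any menu, put
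$$\Gamma:=3B\operatorname{err}(\mathbb M)/\varepsilon,\qquad \mu:=\inf_{0<x\le X}M(x).$$

(a) $\Lambda\le16B\Gamma$.

(b) If $\Gamma\le\varepsilon^{1/4}$, then $\mu\lesssim\Gamma^2$.

(c) Suppose that $\Gamma\le\varepsilon^{1/4}$, the menu is free, and manual checking is never optimal. Then $\Lambda\gtrsim\varepsilon\log(1/\varepsilon)$. If it is an $N$-label menu with $3\le N\le\log(1/\varepsilon)$, then also $\Lambda\gtrsim k\varepsilon\Gamma^{-1/k}$, where $k=\lfloor N/2\rfloor$.

*Proof idea.* Part (b) is the main step. We pull the edge of the cascade set back through $f$ repeatedly, reaching a last point $y$ of order at most $\Gamma$. Articles that start just below $y$ stop near the edge, which contributes order $\varepsilon y$ to the error. Concavity of $\ell$ limits how far articles above $y$ can overshoot, which contributes order $\varepsilon\mu/y$. The sum is at least of order $\varepsilon\sqrt\mu$.

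For (c), a small error forces $m(u)\gtrsim\varepsilon/u$ over many scales. Since $\Lambda=\int_0^1m$, each scale adds to $\Lambda$, and a step function with few steps adds more. The complete proof is in Appendix C. ∎

*Proof of Theorem 1.* The upper bounds follow from Proposition 1. Whenever the condition on $K$ in its parts (b)–(d) fails, the bound $K\varepsilon$ is smaller than the bound in that part. For Theorem 1(c), take $k=\lfloor\frac12\log(1/\varepsilon)\rfloor$, so that $(k\varepsilon)^{k/(2k+1)}\asymp\sqrt{k\varepsilon}$.

We turn to the lower bounds. If $K<\varepsilon$, then $G(x)=x$ on $[0,K/B)$, and Lemma 2 gives $\operatorname{err}\gtrsim K^2$. So let $\varepsilon\le K$.

(b)–(d): If manual checking is optimal at some $u$, then $K(1+u)=\ell(u)\le\max\{1,u\}\Lambda$. Hence $\Lambda\ge K$, and Proposition 2(a) gives $\operatorname{err}\gtrsim K\varepsilon$. If $\Gamma>\varepsilon^{1/4}$, then $\operatorname{err}\gtrsim\varepsilon^{5/4}$, which also suffices. Assume that neither case occurs.

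By (4) and (7), $\mu\ge3\varepsilon/4$. Proposition 2(b) then gives $\Gamma\gtrsim\sqrt\varepsilon$, proving (d).

For a free menu, pass to the mirror model if necessary, so that an optimal plan at $u=1$ has $m\ge a$. Since $m(u)$ is now nonincreasing, $\mu\ge\Lambda/2$. Therefore $\Gamma^2\gtrsim\Lambda$, an inequality whose two sides are unchanged by mirroring. Proposition 2(c) gives $\Gamma^2\gtrsim\varepsilon\log(1/\varepsilon)$, proving (c). For $N$-label menus, it gives $\Gamma^{2+1/k}\gtrsim k\varepsilon$, proving (b).

(a): Let $(a,m)$ be the error rates of the binary method, with $a+m<1$, or take $a=m=1/2$ if it is uninformative. By mirroring, assume $m\le a$. Then
$$\alpha:=\frac a{1-m}\ \ge\ \beta:=\frac m{1-a}\ \ge\ \varepsilon.$$
Nobody checks at odds $u<\min\{\alpha,K\}$. If $\alpha\ge K/(4B^2)$, then $G(x)=x$ for $x<K/(4B^3)$, so $\operatorname{err}\gtrsim K^2$.

Otherwise $a,m<K$, and manual checking is never optimal. For $x\in[X/2,X]$, every agent has $\alpha<u\le1/4$ and follows the binary method. A like leads to $\beta x<\alpha/B$, where checking stops. Thus $G(x)\ge\varepsilon x$ on $[X/2,X]$, and $\operatorname{err}\gtrsim\varepsilon$. ∎

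## V. Conclusions

This paper determined, up to constants, how much a platform can obtain from an accurate tool through a fixed menu. For a fixed manual cost, two labels leave a wrong-cascade probability of order $\varepsilon$. Further labels raise the exponent through $4/3,7/5,10/7,\ldots$ toward $3/2$. Free menus miss that limit by a factor of order $\sqrt{\log(1/\varepsilon)}$, and small fees close the gap.

Three questions remain. First, our constants are not optimized, so the theorem does not rank menus at the moderate error rates simulated in [1]. Second, we assumed that $e_1/e_2$ is bounded, and strongly one-sided tools may have other rates. Third, the lower bounds do not cover subsidies, repeated queries by one agent, or menus that depend on the reliability or the history.

## Appendix

### A. Omitted Details from Section II

*Proof of Lemma 1.* By concavity and $\ell(1)\le2K<1$, there are $u_-<1<u_+$ such that agents like without checking exactly on $[0,u_-]$ and dislike without checking exactly on $[u_+,\infty)$. In between, $\ell(u)<\min\{u,1\}$, so $a+m<1$.

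If $w$ has support $[w_-,w_+]$, the cascade sets are $[0,w_-u_-]\subset[0,1)$ and $[w_+u_+,\infty]\subset(1,\infty]$. Outside them, $1-A-M>0$.

Under $r\mathbb P_T+(1-r)\mathbb P_F$, the posterior $\pi_t:=x_t/(1+x_t)$ is a bounded martingale. It converges almost surely and in $L^1$, and
$$\mathbb E\big[|\pi_{t+1}-\pi_t|\ \big|\ \mathcal H_t\big]=2\pi_t(1-\pi_t)\big(1-A(x_t)-M(x_t)\big).$$
By continuity and bounded convergence, $\lim x_t$ lies in a cascade set almost surely. The cascade therefore selects the more likely value of $v$ given all actions, which proves (a).

In (b), $u_-\le\lambda$ and $u_+\ge1/\lambda$, so $\min\{\pi_\infty,1-\pi_\infty\}\le B\lambda$. ∎

### B. Proof of Proposition 1

*Proof of (a).* With manual checking alone, the first agent checks whenever $2BK<x_0<1/(2BK)$, and her action reveals $v$. The other reliabilities have measure at most $4BK$. For each of them, the error is at most $\min\{r,1-r\}\le2BK$ by Lemma 1(a). The bound for the raw tool is Lemma 1(b).

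The $\frac12$-abstaining method leaves an agent at least half of her loss from not checking. Hence the first agent checks manually whenever $4BK<x_0<1/(4BK)$. The other reliabilities have measure at most $8BK$, and Lemma 1(b) applies to them. ∎

For the remaining parts, define
$$h(y):=\frac{y}{1+y}\,M(y)\sup_{z\ge f(y)}M(z),$$
with $h(y)=0$ if $M(y)=0$.

**Lemma B.1 (a majority of three).** Suppose that nobody likes without checking at $u>\lambda$, and nobody dislikes without checking at $u<1/\lambda$. If $h\le\delta$ on $[\xi,\infty)$ in both the model and its mirror, then $\operatorname{err}\le6\delta+2B\lambda\xi$.

*Proof.* For $x_0\in[\xi,1/\xi]$, guess $v$ by the majority of the first three actions. Write $L$ for a like and $D$ for a dislike. A fake article is misjudged only after $LL$, $LDL$ or $DLL$.

A dislike weakly raises the odds. Jointly with $v=F$, these histories therefore have probabilities at most $h(x_0)$, $h(x_0)$ and $h(y)$, where $y\ge x_0$ denotes the odds after $D$. The mirror model covers truthful articles, so Lemma 1(a) bounds the error by $6\delta$.

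The remaining reliabilities have measure at most $2\xi$. Each has error at most $B\lambda$, as in the proof of Lemma 1(b). ∎

The constructions below are symmetric, and the estimates use only $w\in[1/B,B]$. It thus suffices to bound $h$ in one of the two models. We ignore the finitely many $u$ at which the chosen plan changes.

*Proof of (b).* Let $s=\varepsilon^{2/3}$. Since $e_1+s<K$, manual checking is never optimal. For $u>\lambda$,
$$s\mathbf 1_{u<1}\le m(u)\le e_1+s\mathbf 1_{u<1}.$$
Take $y\ge\xi:=2B\lambda/s$ and put $q:=\mathbb P[w>y]$. Then $M(y)\le e_1+sq$. Also $f(y)\ge\max\{\lambda y,sqy\}$, because all label ratios are at least $\lambda$.

If $sqy>B\lambda$, then $h(y)\le(e_1+s)^2\lesssim\varepsilon^{4/3}$.

Otherwise $q\le1/2$, which forces $y\ge1/B$ and hence $sq\le B^2\lambda$. Thus $M(y)\lesssim\varepsilon$. For $z\ge\lambda y$,
$$M(z)\le e_1+s+\mathbb P[z/w\le\lambda]\le e_1+s+q\lesssim\varepsilon^{1/3}.$$
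Again $h(y)\lesssim\varepsilon^{4/3}$. Since $\xi\lesssim\varepsilon^{1/3}$, Lemma B.1 gives the claim. ∎

*Proof of (c) and (d).* For (d), take $R=2$ and $k=\lfloor\log_2\varepsilon^{-1/2}\rfloor$. In both parts, for small $\varepsilon$,
$$R\ge2,\qquad R^k\le\varepsilon^{-1/2}<1/\lambda,\qquad R^{k-1}>B^2.$$
The last inequality holds in (c) because $R^{k-1}\ge(k\varepsilon)^{-1/5}$. The hedged labels have total probability $s\le3\eta R^k<1$. Hence the graded method can be derived, by (1).

*The plans.* An agent with $\lambda<u<1/\lambda$ follows firm verdicts, and likes after label $j$ if and only if $uR^j<1$. For $0\le i\le k-1$, let plan $i$ follow firm verdicts and like after the labels $j\le i$. Its error rates are
$$a_i=(1-s)e_1+\eta R(k-1-i),\qquad m_i=(1-s)e_1+\eta R\Big(k-1+\sum_{j=1}^iR^j\Big).$$
Plan $0$ is used on $(1/R,R)$, and plan $k-1$ on $(\lambda,R^{1-k})$. Each other plan $i$ is used on $(R^{-i-1},R^{-i})$. Plan $-i$, with the two rates exchanged, is used on the reciprocal interval.

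Manual checking is never optimal, because $a_0=m_0<K$. Indeed, $a_0\lesssim k\varepsilon R$, which equals $R^{-2k}$ in (c) and is of order $\varepsilon\log(1/\varepsilon)$ in (d).

*The menu with fees.* For (d), offer each plan $i$ as a separate binary method, with fee and error rates
$$c_i:=\eta R\max\{k-2-|i|,0\},\qquad (a_i-c_i,\ m_i-c_i).$$
For $|i|=k-1$, this is a garbling of the graded method. For the other $i$, both rates are at least $\eta R\ge\lambda$ and their sum is at most $1$, so (1) applies.

The lines in (2) are unchanged. Ignoring or reversing a binary verdict is no better than not checking. Each agent therefore selects the same index as before.

*Bounds on $m$.* Put $d=k$ in (c) and $d=1$ in (d). In both menus, for $0\le i\le k-1$:

- The miss rate of plan $i$ lies between $\eta R^{i+1}$ and $e_1+\eta R(d+3R^i)$.
- The miss rate of plan $-i$ is at most $e_1+\eta Rd$. It is at least $\eta R$ if $i\le k-2$.

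Together with the intervals of use, these bounds give
$$m(u)\lesssim\varepsilon R\,(d+1/u)\ \text{ for all }u,\qquad u\,m(u)\ge\eta\ \text{ for }R^{-k}\le u<R^{k-1}.\tag{8}$$
Moreover, $m(u)\le e_1+s$ for $u>\lambda$.

Let $y\ge\xi:=BR^{-k}$. If $y<R^{k-1}/B$, then (8) gives $f(y)\ge yM(y)\ge\eta/B>B\lambda$. Otherwise, $f(y)\ge\lambda y>B\lambda$. In either case, $M(z)\le e_1+s\lesssim\varepsilon R^k$ for all $z\ge f(y)$.

By (8), $\frac y{1+y}M(y)\lesssim\varepsilon Rd$. Lemma B.1 now yields
$$\operatorname{err}\lesssim d\,\varepsilon^2R^{k+1}+\varepsilon R^{-k}.$$
In (c), the two terms are equal. In (d), both are of order $\varepsilon^{3/2}$. ∎

### C. Proof of Proposition 2

Put $\tau:=\varepsilon/B<X$. On $[0,\tau]$, we have $M=S=1$ and $G(x)=x$. Lemma 2 reads
$$\int_0^XG\le\tau\Gamma.\tag{9}$$

Let $Z(x):=\int_0^xS=\mathbb E[w\,\ell(x/w)]$. By (3), $Q\le BZ$. Hence $Z(x)\le\int_0^xM+BxZ(x)$, and for $x\le X$,
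$$Z(x)\le2\int_0^xM,\qquad Q(x)\le2B\int_0^xM.\tag{10}$$

*Proof of (a).* We claim that $G(x)\ge\tau M(x)/2$ on $(\tau,X]$. This is clear if the orbit of $x$ stays above $\tau$. Otherwise, let $y$ be its last point above $\tau$, so that $G(x)=f(y)\ge\tau M(y)$.

If $y=x$, the claim follows. If not, write $y=f(y')$ with $y\le y'\le x$. By (7),
$$Q(y)\le By\le2BX\,M(y')\le S(y')/2\le S(y)/2.$$
Thus $M(y)\ge S(y)/2\ge S(x)/2\ge M(x)/2$, proving the claim.

Since also $\int_0^\tau G=\frac\tau2\int_0^\tau M$, inequalities (9) and (10) give
$$Z(X)\le4\Gamma.\tag{11}$$
By concavity, $\ell(X/w)\ge(X/w)\Lambda$. Hence $X\Lambda\le4\Gamma$, which is (a). ∎

From now on, assume $\Gamma\le\varepsilon^{1/4}$ and put $Y:=80\Gamma<X$. By (11), $xS(x)\le4\Gamma$ on $(0,X]$. So there is a first point $\tau_0\in(\tau,16\Gamma]$ at which $S=1/4$.

Recursively, let $\tau_{i+1}$ be the first $x\le X$ with $f(x)=\tau_i$, if one exists. By continuity, $f\le\tau_i$ on $[0,\tau_{i+1}]$. Since $\tau_{i+1}\ge\tau_i\ge\tau_0$, (7) gives
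$$\tau_i\le2\tau_{i+1}S(\tau_{i+1})\le\tau_{i+1}/2.$$
Let $n$ be the largest index with $\tau_n\le Y$.

**Lemma C.1 (the edge can be pulled back).** $G(x)\ge\tau x/(10\tau_n)$ on $[0,\tau_n]$.

*Proof.* On $[0,\tau_0]$, we have $M=S-Q\ge\frac14-16B\Gamma\ge\frac15$. Considering the last orbit point above $\tau$, as before, gives
$$G(x)\ge\min\{x,\tau/5\}\ge\frac{\tau x}{5\tau_0}\quad\text{on }[0,\tau_0].$$

Now let $i<n$ and $x\le\tau_{i+1}$. By monotonicity of $S$, (5) and (7),
$$S(x)\ge M(\tau_{i+1})\ge(1-B\tau_{i+1})\frac{\tau_i}{\tau_{i+1}}.\tag{12}$$
For $y\le\tau_{i+1}$, we have $M(y)\le\min\{1,\tau_i/y\}$. Using (10) and $\tau_{i+1}/\tau_i\le1/(4\varepsilon)$,
$$Q(x)\le2B\tau_i\Big(1+\log\frac{\tau_{i+1}}{\tau_i}\Big)\le2B\tau_i\log(1/\varepsilon).$$
Therefore
$$\frac{f(x)}{\tau_i}\ge(1-\delta_i)\frac{x}{\tau_{i+1}},\qquad\delta_i:=3B\tau_{i+1}\log(1/\varepsilon).$$

The $\tau_i$ at least double, so $\sum_{i<n}\delta_i\le6BY\log(1/\varepsilon)\le1/2$ for small $\varepsilon$. Hence $\prod_{i<n}(1-\delta_i)\ge1/2$. Since $G=G\circ f$ and $f$ maps $[0,\tau_{i+1}]$ into $[0,\tau_i]$, induction on $i$ proves the lemma. ∎

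*Proof of (b).* Let $\zeta:=\tau_{n+1}$ if this point exists, and $\zeta:=X$ otherwise. In both cases, $f\le\tau_n$ on $[0,\zeta]$. Lemma C.1 gives $G(x)\ge\tau xM(x)/(10\tau_n)$ there. By (9),
$$\frac{\mu\zeta^2}{2}\le\int_0^\zeta xM(x)\,dx\le\frac{\tau_nY}{8}.\tag{13}$$
We show that
$$\zeta\ge\frac1{16B}\sqrt{\tau_n/Y}.\tag{14}$$

This is immediate if $\zeta=X$. Otherwise $\zeta=\tau_{n+1}>Y$, and the argument for (12) gives $S\ge\tau_n/(2\zeta)$ on $[0,\zeta]$. If $Q\le\tau_n/(4\zeta)$ throughout this interval, the integral in (13) would be at least $\tau_n\zeta/8>\tau_nY/8$. So $Q$ exceeds $\tau_n/(4\zeta)$ somewhere, and (10) gives
$$\frac{\tau_n}{4\zeta}<2B\int_0^\zeta M.$$

Split this integral at $\tau_n$ and $Y$. On the three parts, use $M\le1$, $M(x)\le\tau_n/x$ and (13), respectively:
$$\int_0^\zeta M\le\tau_n+\tau_n\log\frac Y{\tau_n}+\frac{\tau_n}8\le2\sqrt{\tau_nY}.$$
The last step uses $2+\log z\le2\sqrt z$. This proves (14). Substituting (14) into (13) gives $\mu\le64B^2Y^2\lesssim\Gamma^2$. ∎

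**Lemma C.2 (a like must not be too convincing).** Under the hypotheses of Proposition 2(c), $xM(x)\ge\tau/4$ on $(4\Gamma,X/2]$.

*Proof.* Here $Q=0$, so $M$ is nonincreasing. By (4) and (7), $M\ge3\varepsilon/4$ on $(0,X]$. Wherever $xM(x)\le\tau/2$, we have $f(x)\le\tau$, and hence $G(x)=f(x)\ge xM(x)$.

Suppose that $yM(y)<\tau/4$ for some $y\in(4\Gamma,X/2]$. If $xM(x)<\tau/2$ on all of $[y,X]$, then $G(x)\ge3\varepsilon x/4$ on $[X/2,X]$. By (9), $\Gamma\gtrsim1$, contradicting $\Gamma\le\varepsilon^{1/4}$.

Otherwise, let $z$ be the first point after $y$ with $zM(z)=\tau/2$. Monotonicity of $M$ gives $z>2y$. On $[z/2,z]$, we then have $G(x)\ge xM(z)\ge\tau/4$. Thus $\int_0^XG\ge\tau z/8>\tau\Gamma$, contradicting (9). ∎

*Proof of (c).* Since $m$ is nonincreasing, $M(Bu)\le m(u)$. Lemma C.2 therefore gives
$$m(u)\ge\frac{\tau}{4Bu}\quad\text{on }I:=\Big(16B\Gamma,\ \frac X{2B}\Big).\tag{15}$$
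The endpoints of $I$ have ratio $\rho:=1/(128B^3\Gamma)$, which is at least $\varepsilon^{-1/5}$ for small $\varepsilon$. Hence
$$\Lambda=\int_0^1m\ge\frac{\tau}{4B}\log\rho\gtrsim\varepsilon\log(1/\varepsilon).$$

For an $N$-label menu, $\ell(u)=\sum_j\min\{P_T(j),uP_F(j)\}$ has at most $N$ kinks. Mirroring inverts their positions and preserves $\Lambda$ and $\Gamma$. We may thus assume that at most $k$ kinks lie in $(0,1)$.

The first kink is $u_-$, and $u_-=\ell(u_-)\le\Lambda\le16B\Gamma$ by part (a). So $I$ contains at most $k-1$ kinks. Split $I$ at points $u_0<\cdots<u_k$, including its endpoints, such that $m$ is constant on each $(u_{i-1},u_i)$. By (15), that constant is at least $\tau/(4Bu_{i-1})$. The inequality of arithmetic and geometric means gives
$$\Lambda\ge\frac\tau{4B}\sum_{i=1}^k\Big(\frac{u_i}{u_{i-1}}-1\Big)\ge\frac{\tau k}{4B}\big(\rho^{1/k}-1\big).$$
Finally, $k\le\log(1/\varepsilon)$ implies $\rho^{1/k}\ge\exp(1/5)$. Therefore $\rho^{1/k}-1\gtrsim\rho^{1/k}\gtrsim\Gamma^{-1/k}$. ∎
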